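\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assum}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\nS}{|\mathcal S|}
\newcommand{\nA}{|\mathcal A|}
\newcommand{\Lz}{\mathcal L_0}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Rem}{\mathrm{Rem}}
\newcommand{\bigO}{\mathcal O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{A Short Proof of Convergence to the Performatively Optimal Policy in Performative Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In performative reinforcement learning, rewards and transitions react to the deployed policy. Chen and Huang (2025) analyzed a zeroth-order Frank-Wolfe (0-FW) algorithm for the entropy regularized problem. Their main theorem says that $\bigO[\epsilon^{-4}\log(\eta^{-1}\epsilon^{-1})]$ policy evaluations give, with probability $1-\eta$, an approximately stationary policy, which is $\epsilon$-performatively optimal (PO) under a regularizer dominance condition. This work gives a short, self-contained proof. One expansion of the value function yields gradient dominance, smoothness and control of the boundary of the policy space, each in a few lines. For the same algorithm and assumptions, the proof needs a weaker dominance condition and only $\bigO[\epsilon^{-2}\log(\eta^{-1}\epsilon^{-1})]$ evaluations. We also correct the truncation level in the original statement, which can be too large when the dominance condition fails.
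\end{abstract}

\section{Introduction}
Performative reinforcement learning \citep{mandal2023} models an agent whose policy changes the Markov decision process in which it acts. Much of its theory concerns \emph{performatively stable} policies, which are optimal once the environment they induce is frozen. A \emph{performatively optimal (PO)} policy instead maximizes the value with the reaction of the environment included.

\citet[Theorem 4]{chen2025} showed that the 0-FW algorithm approaches a PO policy to any precision, provided that the entropy regularizer outweighs the reaction of the environment. Theirs is the only proof of this theorem that we know, and it is long. It differentiates twice along a curved path of policies, controls an error recursion along that path, and bounds the dependence of the value and its partial gradients on the policy, the kernel and the reward separately. The later analysis of \citet{basu2026} concerns another algorithm and leaves an additive error that does not vanish with $\epsilon$. This leads to the following question.

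\begin{center}
\fbox{\parbox{0.92\textwidth}{\textit{\textbf{Q:} Can the whole convergence theorem for 0-FW be derived from one direct comparison of two policies?}}}
\end{center}

\subsection{Our Contributions}
We show that it can, in three steps.

\noindent$\bullet$\quad We write the difference of two performative values as a classical policy term, a KL term, a linear term for the reaction of the environment, and a quadratic remainder (Lemma \ref{lem:exp}). A lower bound on the KL term gives gradient dominance (Theorem \ref{thm:dom}). An upper bound on it gives smoothness (Theorem \ref{thm:smooth}).

\noindent$\bullet$\quad We prove that truncating the policy space loses at most half of the Frank-Wolfe gap at every policy, stationary or not (Theorem \ref{thm:gap}). No lower bound on near-stationary policies is then needed.

\noindent$\bullet$\quad We measure the gradient estimation error relative to this gap. Convergence follows from a short ascent argument, and the batch size depends only logarithmically on $\epsilon$ (Theorem \ref{thm:main}).

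No lemma of \citet{chen2025} is used. Besides calculus and the Bellman equations, the proof uses Pinsker's inequality and Hoeffding's inequality for vectors. It occupies Appendices \ref{app:exp}--\ref{app:main}.

\section{Preliminary: Performative Reinforcement Learning}
\subsection{Problem Formulation}
Fix finite state and action sets $\mathcal S$ and $\mathcal A$ with $\nA\ge2$, an initial distribution $\rho$, a discount factor $\gamma\in(0,1)$ and a regularization weight $\lambda>0$. A policy $\pi\in\Pi$ consists of one distribution $\pi_s=\pi(\cdot|s)$ on $\mathcal A$ for each state. A subscript $s$ denotes the corresponding block of any vector in $\mathbb R^{\nS\nA}$, and $\|\cdot\|$ is the Euclidean norm. We call $\pi$ \emph{positive} if all its entries are positive, and set $\Pi_\Delta=\{\pi\in\Pi:\pi(a|s)\ge\Delta\ \forall s,a\}$. The set $\Pi$ has diameter $\sqrt{2\nS}$, and differences of policies lie in
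\[
\Lz=\Big\{u\in\mathbb R^{\nS\nA}:\sum_a u(s,a)=0\ \ \forall s\Big\},\qquad n=\dim\Lz=\nS(\nA-1).
\]
All gradients are taken along $\Lz$, so they are elements of $\Lz$.

Deploying $\pi$ produces a transition kernel $p_\pi$ and rewards $r_\pi(s,a)\in[0,1]$. The \emph{performative value}, denoted $V^\pi_{\lambda,\pi}$ by \citet{chen2025}, is
\begin{equation}\label{eq:F}
F(\pi)=\mathbb E_{\pi,p_\pi,\rho}\Big[\sum_{t\ge0}\gamma^t\big(r_\pi(s_t,a_t)-\lambda\log\pi(a_t|s_t)\big)\Big]\in[0,B],\qquad B=\frac{1+\lambda\log\nA}{1-\gamma}.
\end{equation}
The range holds for any $\rho$, because entropy lies in $[0,\log\nA]$. The occupancy measures $d_\pi(s)=(1-\gamma)\sum_t\gamma^t\,\mathbb P_{\pi,p_\pi,\rho}(s_t=s)$ and $m_\pi(s,a)=d_\pi(s)\pi(a|s)$ are probability vectors. With $0\log0=0$, they satisfy
\begin{equation}\label{eq:flow}
d_\pi(s')=(1-\gamma)\rho(s')+\gamma\sum_{s,a}m_\pi(s,a)p_\pi(s'|s,a),\qquad (1-\gamma)F(\pi)=\ip{m_\pi}{r_\pi-\lambda\log\pi}.
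\end{equation}

\begin{definition}
A policy $\pi$ is \emph{$\epsilon$-PO} if $F(x)-F(\pi)\le\epsilon$ for all $x\in\Pi$. The \emph{Frank-Wolfe gaps} of a positive policy $\pi$ are
\[
G(\pi)=\max_{y\in\Pi}\ip{\nabla F(\pi)}{y-\pi},\qquad G_\Delta(\pi)=\max_{y\in\Pi_\Delta}\ip{\nabla F(\pi)}{y-\pi},
\]
and $\pi$ is \emph{$\epsilon$-stationary} if $G(\pi)\le\epsilon$.
\end{definition}

The three assumptions of \citet{chen2025} are in force throughout. They impose the third for all kernels, whereas we need it only for the induced ones.

\begin{assum}[Sensitivity]\label{as:sens}
$\|p_x-p_\pi\|\le\epsilon_p\|x-\pi\|$ and $\|r_x-r_\pi\|\le\epsilon_r\|x-\pi\|$ for all $x,\pi\in\Pi$.
\end{assum}
\begin{assum}[Smoothness]\label{as:smooth}
As functions of $\pi\in\Pi$, each entry $p_\pi(s'|s,a)$ has an $S_p$-Lipschitz gradient and each entry $r_\pi(s,a)$ has an $S_r$-Lipschitz gradient.
\end{assum}
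\begin{assum}\label{as:D}
$d_\pi(s)\ge D>0$ for all $\pi\in\Pi$ and $s\in\mathcal S$.
\end{assum}

The environment will enter our bounds through the constants
\begin{equation}\label{eq:const}
\kappa=\frac{\sqrt{\nA}+\gamma\sqrt{\nS}\,\epsilon_p}{1-\gamma},\qquad
\epsilon_q=\epsilon_r+\gamma B\sqrt{\nS}\,\epsilon_p,\qquad
S_q=S_r+\gamma B\nS S_p .
\end{equation}

\subsection{Existing Convergence Result}\label{sec:existing}
Theorem 4 of \citet{chen2025} runs 0-FW (recalled in Section \ref{sec:alg}) on $\Pi_\Delta$, with $\Delta$ independent of $\epsilon$. It takes stepsize and sampling radius of order $\epsilon$, evaluation error of order $\epsilon^2$, batch size $N=\bigO[\epsilon^{-2}\log(\eta^{-1}\epsilon^{-1})]$ and $T=\bigO(\epsilon^{-2})$ iterations. It concludes that, with probability at least $1-\eta$, the output is $D\epsilon$-stationary, and is also $\epsilon$-PO if $\mu\ge0$. In our notation, their dominance constant is
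\begin{equation}\label{eq:mu}
\mu=\frac1{1-\gamma}\Big[D\lambda-\frac{6\gamma B\nS(\kappa\epsilon_p+S_p)}{D}-\frac{4\kappa'\epsilon_r+S_r}{D^2}\Big],\qquad
\kappa'=\frac{\sqrt{\nA}+\sqrt{\nS}\,\epsilon_p}{1-\gamma}\ge\kappa .
\end{equation}

\section{Entropy Regularized Performative Reinforcement Learning}
This section states one expansion of $F$ and the three properties that follow from it.

\subsection{Expansion of the Value Function}
Fix a positive policy $\pi$, and let $v(s)\in[0,B]$ be the value (\ref{eq:F}) of $\pi$ started from state $s$. We hold $v$ fixed and let the environment vary. For $x\in\Pi$, put
\begin{equation}\label{eq:q}
q_x(s,a)=r_x(s,a)+\gamma\sum_{s'}p_x(s'|s,a)v(s')\in[0,1+\gamma B],\qquad Q=q_\pi-\lambda\log\pi .
\end{equation}

\begin{lemma}[Expansion]\label{lem:exp}
For every positive $\pi$ there is a vector $b$ with $\|b\|\le\epsilon_q$ such that, for all $x\in\Pi$ and $h=x-\pi$,
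\begin{gather}
(1-\gamma)[F(x)-F(\pi)]=\sum_s d_x(s)\big[\ip{Q_s}{h_s}-\lambda\KL(x_s\|\pi_s)\big]+\ip bh+R,\label{eq:exp}\\
|R|\le(\kappa\epsilon_q+S_q/2)\|h\|^2,\qquad \|d_x-d_\pi\|_1\le\kappa\|h\|.\label{eq:R}
\end{gather}
Moreover, $F$ is differentiable at $\pi$, and up to an additive constant in each block,
\begin{equation}\label{eq:grad}
(1-\gamma)\nabla F(\pi)_s=d_\pi(s)Q_s+b_s .
\end{equation}
\end{lemma}

\noindent\textbf{Intuition and Novelty for Proving Lemma \ref{lem:exp}:} The starting point is the performance difference identity of \citet{kakade2002}, in a form that lets the environment change too \citep{metelli2018,basu2026}. Bounding the environment term by its size would cost $\bigO(\|h\|)$, which the KL term cannot absorb. We keep its linear part $\ip bh$, which belongs to the gradient, and bound only the quadratic rest.

\subsection{Gradient Dominance}
\begin{thm}[Gradient Dominance]\label{thm:dom}
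For every positive $\pi$ and every $x\in\Pi$,
\[
F(x)\le F(\pi)+\frac{G(\pi)}D-\frac{\mu_*}2\|x-\pi\|^2,\qquad\text{where}\quad
\mu_*=\frac{D\lambda-4\kappa\epsilon_q/D-S_q}{1-\gamma}\ \ge\ \mu .
\]
\end{thm}

\noindent\textbf{Intuition and Novelty for Proving Theorem \ref{thm:dom}:} Eq.~(\ref{eq:exp}) weights $Q_s$ by $d_x(s)$, and the gradient weights it by $d_\pi(s)$. We therefore rescale block $s$ by $d_x(s)/d_\pi(s)$, as in conventional reinforcement learning \citep{agarwal2021}. This ratio is $1+\bigO(\|h\|)$, so rescaling changes $\ip bh$ only at second order. The rescaled vector $h$ is the initial velocity of the path used by \citet{chen2025}. The rest of that path is not needed.

\subsection{Gap Comparison and Lipschitz Properties}
Since $Q$ contains $-\lambda\log\pi$, the gradient is unbounded on $\Pi$, and the algorithm works on $\Pi_\Delta$. From now on, fix
\begin{equation}\label{eq:Delta}
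0<\Delta\le\Delta_0=\frac1{4\nA}\exp\Big(-\frac{1+\gamma B+2\epsilon_q/D}{\lambda}\Big).
\end{equation}

\begin{thm}[Gap Comparison]\label{thm:gap}
Every $\pi\in\Pi_\Delta$ satisfies $\ 2\Delta\|\nabla F(\pi)\|\le G(\pi)\le2G_\Delta(\pi)$.
\end{thm}

\noindent\textbf{Implications of Theorem \ref{thm:gap}:} The right inequality transfers stationarity from $\Pi_\Delta$ to $\Pi$. It replaces both Theorem 2 and Proposition 2 of \citet{chen2025}, and shares their idea that entropy favors very rare actions. The left inequality turns an error proportional to the gradient into an error proportional to the gap.

\begin{thm}[Smoothness]\label{thm:smooth}
Let $\ell=\frac1{1-\gamma}\big[\frac{4\lambda}\Delta+2\kappa\lambda\sqrt{\nA}\log\frac1\Delta+S_q\big]$. For $\pi\in\Pi_{\Delta/2}$ and $x\in\Pi$,
\begin{equation}\label{eq:taylor}
|F(x)-F(\pi)-\ip{\nabla F(\pi)}{x-\pi}|\le\frac\ell2\|x-\pi\|^2 .
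\end{equation}
If also $x\in\Pi_{\Delta/2}$ and $\|x-\pi\|\le\Delta/2$, then $\|\nabla F(x)-\nabla F(\pi)\|\le\ell\|x-\pi\|$.
\end{thm}

\noindent\textbf{Remark:} As $\Delta$ may be arbitrarily small, $F$ is continuously differentiable on the positive policies.

\section{Zeroth-Order Frank-Wolfe (0-FW) Algorithm}\label{sec:alg}
The estimator and the algorithm in this section are those of \citet{chen2025}.

\subsection{Performative Policy Gradient Estimation}
Let $\pi\in\Pi_\Delta$ and $0<\delta\le\Delta/2$. Draw $u_1,\dots,u_N$ independently and uniformly from the unit sphere of $\Lz$, so that $\pi\pm\delta u_i\in\Pi_{\Delta/2}$. Given policy evaluations $\hat F$ with $|\hat F-F|\le\epsilon_V$ at these $2N$ points, set
\begin{equation}\label{eq:ghat}
\hat g(\pi)=\frac n{2N\delta}\sum_{i=1}^N\big[\hat F(\pi+\delta u_i)-\hat F(\pi-\delta u_i)\big]u_i .
\end{equation}

\begin{proposition}\label{prop:est}
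Let $\tau>0$. With probability at least $1-2\exp[-N\tau^2/(8n^2)]$ over the directions, and for all evaluation errors of size at most $\epsilon_V$,
\[
\|\hat g(\pi)-\nabla F(\pi)\|\le\tau\|\nabla F(\pi)\|+(1+\tau)\ell\delta+n\epsilon_V/\delta .
\]
\end{proposition}

\subsection{Convergence of the 0-FW Algorithm}
\begin{center}
\fbox{\parbox{0.92\textwidth}{\textbf{Algorithm 1 (0-FW).} Start from any $\pi_0\in\Pi_\Delta$. For $t=0,\dots,T-1$, compute $\hat g_t=\hat g(\pi_t)$ from Eq.~(\ref{eq:ghat}) with fresh directions, and set
\[
\tilde\pi_t\in\mathop{\arg\max}_{y\in\Pi_\Delta}\ip{\hat g_t}{y},\qquad
\hat G_t=\ip{\hat g_t}{\tilde\pi_t-\pi_t},\qquad
\pi_{t+1}=\pi_t+\beta(\tilde\pi_t-\pi_t).
\]
Output $\pi_{\widetilde T}$, where $\widetilde T$ minimizes $\hat G_t$.}}
\end{center}

\begin{thm}[Main Theorem]\label{thm:main}
Let Assumptions \ref{as:sens}--\ref{as:D} hold, and let $\epsilon>0$ and $\eta\in(0,1)$. Run Algorithm 1 with $0<\Delta\le\Delta_0$ and
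\begin{equation}\label{eq:hyper}
\begin{gathered}
0<\beta\le\min\Big\{1,\frac{D\epsilon}{6\nS\ell}\Big\},\qquad
0<\delta\le\min\Big\{\frac\Delta2,\frac{D\epsilon}{24\sqrt{2\nS}\,\ell}\Big\},\qquad
\epsilon_V\le\frac{D\epsilon\,\delta}{48\sqrt{2\nS}\,n},\\
T\ge\frac{12B}{D\epsilon\beta},\qquad
N\ge\frac{2304\,\nS n^2}{\Delta^2}\log\frac{6T}\eta .
\end{gathered}
\end{equation}
Then, with probability at least $1-\eta$, the output is $D\epsilon$-stationary. If $\mu_*\ge0$, and in particular if $\mu\ge0$, it is also $\epsilon$-PO. This remains true if each evaluation may miss the accuracy $\epsilon_V$ with probability at most $\eta/(3NT)$.

As $\epsilon\to0$, the extreme choices in (\ref{eq:hyper}) give $\beta,\delta=\Theta(\epsilon)$, $\epsilon_V=\Theta(\epsilon^2)$, $T=\bigO(\epsilon^{-2})$, and a total of $2NT=\bigO[\epsilon^{-2}\log(\eta^{-1}\epsilon^{-1})]$ policy evaluations.
\end{thm}

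\noindent\textbf{Comparison with Existing Works:} Any larger batch size is allowed, so Theorem \ref{thm:main} contains the result of Section \ref{sec:existing} for either sign of $\mu$. In both works, $\bigO(\cdot)$ hides problem constants, including powers of $1/\Delta$.

\citet{chen2025} also give explicit hyperparameters, in terms of constants $\pi_{\min}$, $L_\lambda$ and $\ell_\lambda$. Appendix \ref{app:orig} shows that these exact values satisfy our conditions when $\mu\ge0$ and $\epsilon\le5L_\lambda/D$, a threshold larger than $14$. For coarser $\epsilon$, we use the batch size in (\ref{eq:hyper}). For $\mu<0$, their values satisfy our conditions after a factor $1/D$ is inserted in $\pi_{\min}$ and a factor $\sqrt{\nS}$ in one term of $\ell_\lambda$. Some change is unavoidable in this case: a two-state example in Appendix \ref{app:orig} shows that the stationarity claim fails with the printed $\pi_{\min}$.

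\noindent\textbf{Intuition and Novelty for Proving Theorem \ref{thm:main}:} By Theorem \ref{thm:gap}, a value of $\tau$ independent of $\epsilon$ keeps the estimation error below a fixed fraction of $\max\{G(\pi_t),D\epsilon\}$. If the output had a large gap, every estimated gap would be large. Every step would then increase $F$, by more than $B$ in total.

\section{Conclusion}
The convergence of 0-FW to a PO policy follows from the expansion (\ref{eq:exp}), in which the reaction of the environment is a bounded linear term plus a quadratic remainder. This removes the interpolation path, the error recursion, the policy lower bound and the separate Lipschitz estimates of the original proof. It also weakens the dominance condition and saves a factor $\epsilon^{-2}$ in policy evaluations.

\begin{thebibliography}{99}\small
\bibitem[Agarwal et~al.(2021)]{agarwal2021} A.~Agarwal, S.~Kakade, J.~Lee and G.~Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. \emph{Journal of Machine Learning Research}, 22(98), 2021.
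\bibitem[Basu et~al.(2026)]{basu2026} D.~Basu, U.~Das, B.~Driss and U.~Mukherjee. Performative policy gradient: Optimality in performative reinforcement learning. \emph{ICML}, 2026. arXiv:2512.20576.
\bibitem[Chen and Huang(2025)]{chen2025} Z.~Chen and H.~Huang. Achieve performatively optimal policy for performative reinforcement learning. arXiv:2510.04430, 2025.
\bibitem[Flaxman et~al.(2005)]{flaxman2005} A.~Flaxman, A.~Kalai and H.~B.~McMahan. Online convex optimization in the bandit setting: Gradient descent without a gradient. \emph{SODA}, 2005.
\bibitem[Gu\'elat and Marcotte(1986)]{guelat1986} J.~Gu\'elat and P.~Marcotte. Some comments on Wolfe's `away step'. \emph{Mathematical Programming}, 35, 1986.
\bibitem[Hu(2026)]{hu2026} T.~Hu. Robustness of the Frank-Wolfe method under inexact oracles and the cost of linear minimization. arXiv:2601.11548, 2026.
\bibitem[Kakade and Langford(2002)]{kakade2002} S.~Kakade and J.~Langford. Approximately optimal approximate reinforcement learning. \emph{ICML}, 2002.
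\bibitem[Lacoste-Julien(2016)]{lacoste2016} S.~Lacoste-Julien. Convergence rate of Frank-Wolfe for non-convex objectives. arXiv:1607.00345, 2016.
\bibitem[Mandal(2026)]{mandal2026} D.~Mandal. Local and global stability in performative reinforcement learning. arXiv:2609.06467, 2026.
\bibitem[Mandal et~al.(2023)]{mandal2023} D.~Mandal, S.~Triantafyllou and G.~Radanovic. Performative reinforcement learning. \emph{ICML}, 2023.
\bibitem[Mei et~al.(2020)]{mei2020} J.~Mei, C.~Xiao, C.~Szepesv\'ari and D.~Schuurmans. On the global convergence rates of softmax policy gradient methods. \emph{ICML}, 2020.
\bibitem[Metelli et~al.(2018)]{metelli2018} A.~M.~Metelli, M.~Mutti and M.~Restelli. Configurable Markov decision processes. \emph{ICML}, 2018.
\bibitem[Nesterov and Spokoiny(2017)]{nesterov2017} Y.~Nesterov and V.~Spokoiny. Random gradient-free minimization of convex functions. \emph{Foundations of Computational Mathematics}, 17, 2017.
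\bibitem[Pinelis(1994)]{pinelis1994} I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Annals of Probability}, 22(4):1679--1706, 1994.
\end{thebibliography}

\appendix
\section{Related Works}
\textbf{Performative Reinforcement Learning:} The regularized problem, the algorithm and the plan of combining gradient dominance with smoothness on $\Pi_\Delta$ are due to \citet{chen2025}. \citet{basu2026} use a performative performance difference lemma to analyze a softmax policy gradient method, which requires derivatives of the environment. \citet{mandal2023} and \citet{mandal2026} give algorithms for stability.

\noindent\textbf{Performance Difference Identities:} Steps 1 and 2 of Appendix \ref{app:exp} adapt Corollary 3.1 and Theorem 3.1 of \citet{metelli2018}, which compare two pairs of a policy and a kernel. The KL term is familiar from entropy regularized reinforcement learning \citep{mei2020}. Maximizing state by state to obtain gradient dominance follows \citet{agarwal2021}.

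\noindent\textbf{Zeroth-Order and Frank-Wolfe Methods:} The formula for the mean of the estimator is from \citet{flaxman2005}. That two-point estimators fluctuate in proportion to the local gradient is well known \citep{nesterov2017}. Bounding the gradient by the gap through an interior margin goes back at least to \citet{guelat1986}, and \citet{hu2026} applies it to relative gradient errors. The ascent inequality is the usual one for nonconvex Frank-Wolfe \citep{lacoste2016}. The passage from a two-sided Taylor bound to a Lipschitz gradient is folklore.

\section{Proof of Lemma \ref{lem:exp}}\label{app:exp}
(Step 1: occupancy measures.) The identity $m_x(s,a)-m_\pi(s,a)=[d_x(s)-d_\pi(s)]x(a|s)+d_\pi(s)h(s,a)$ gives the first bound below. Eq.~(\ref{eq:flow}) and Assumption \ref{as:sens} give the second:
\[
\|m_x-m_\pi\|_1\le\|d_x-d_\pi\|_1+\sqrt{\nA}\,\|h\|,\qquad
\|d_x-d_\pi\|_1\le\gamma\|m_x-m_\pi\|_1+\gamma\sqrt{\nS}\,\epsilon_p\|h\|.
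\]
Substituting the second into the first, and noting that $d$ is a marginal of $m$, we get
\[
\|d_x-d_\pi\|_1\le\|m_x-m_\pi\|_1\le\kappa\|h\|.
\]

(Step 2: performance difference.) Multiply the equation for $d_x(s')$ in (\ref{eq:flow}) by $v(s')$ and sum over $s'$. Since $\ip\rho v=F(\pi)$, this gives $\ip{d_x}v=(1-\gamma)F(\pi)+\ip{m_x}{q_x-r_x}$. Hence
\[
(1-\gamma)[F(x)-F(\pi)]=\ip{m_x}{q_x-\lambda\log x}-\ip{d_x}v .
\]
Insert $q_x-\lambda\log x=Q-\lambda\log(x/\pi)+(q_x-q_\pi)$ and the Bellman equation $v(s)=\ip{Q_s}{\pi_s}$. The right side becomes
\[
\sum_sd_x(s)\big[\ip{Q_s}{h_s}-\lambda\KL(x_s\|\pi_s)\big]+\ip{m_x}{q_x-q_\pi}.
\]

(Step 3: the environment term.) We have $\|v\|\le B\sqrt{\nS}$ and $\|v\|_1\le B\nS$. By Assumptions \ref{as:sens} and \ref{as:smooth}, each function $x\mapsto q_x(s,a)$ is therefore $\epsilon_q$-Lipschitz with an $S_q$-Lipschitz gradient. The same holds for their average $\phi(x)=\ip{m_\pi}{q_x}$. Put $b=\nabla\phi(\pi)$, so that $\|b\|\le\epsilon_q$. Then Eq.~(\ref{eq:exp}) holds with
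\[
R=\ip{m_x-m_\pi}{q_x-q_\pi}+\big[\phi(x)-\phi(\pi)-\ip bh\big].
\]
The two terms are at most $\kappa\epsilon_q\|h\|^2$ and $S_q\|h\|^2/2$ in absolute value, which proves (\ref{eq:R}).

(Step 4: the gradient.) With $\bar g_s=[d_\pi(s)Q_s+b_s]/(1-\gamma)$, Eq.~(\ref{eq:exp}) reads
\begin{equation}\label{eq:rem}
(1-\gamma)[F(x)-F(\pi)-\ip{\bar g}h]=\sum_s[d_x(s)-d_\pi(s)]\ip{Q_s}{h_s}-\lambda\sum_sd_x(s)\KL(x_s\|\pi_s)+R .
\end{equation}
The inequality $\log z\le z-1$ gives
\begin{equation}\label{eq:chi}
0\le\KL(x_s\|\pi_s)\le\sum_a h(s,a)^2/\pi(a|s).
\end{equation}
So the right side of (\ref{eq:rem}) is $\bigO(\|h\|^2)$. Thus $\nabla F(\pi)$ exists and is the projection of $\bar g$ onto $\Lz$, which is Eq.~(\ref{eq:grad}). \qed

\section{Proof of Theorem \ref{thm:dom}}
Let $g=\nabla F(\pi)$, $h=x-\pi$ and $w_s=d_x(s)/d_\pi(s)\in[0,1/D]$. Eliminating $Q$ from (\ref{eq:exp}) by means of (\ref{eq:grad}) gives
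\[
(1-\gamma)\Big[F(x)-F(\pi)-\sum_sw_s\ip{g_s}{h_s}\Big]=-\lambda\sum_sd_x(s)\KL(x_s\|\pi_s)+\sum_s(1-w_s)\ip{b_s}{h_s}+R .
\]
Pinsker's inequality says $\KL(x_s\|\pi_s)\ge\frac12\|h_s\|_1^2\ge\frac12\|h_s\|^2$, and (\ref{eq:R}) gives $|1-w_s|\le\kappa\|h\|/D$. As $D\le1$, the right side is at most
\[
\Big(-\frac{D\lambda}2+\frac{\kappa\epsilon_q}D+\kappa\epsilon_q+\frac{S_q}2\Big)\|h\|^2\le-\frac{(1-\gamma)\mu_*}2\|h\|^2 .
\]
On the left, $\ip{g_s}{h_s}\le\max_ag(s,a)-\ip{g_s}{\pi_s}$. These upper bounds are nonnegative and sum to $G(\pi)$, so $\sum_sw_s\ip{g_s}{h_s}\le G(\pi)/D$. This proves the inequality. Finally,
\[
\frac{4\kappa\epsilon_q}D+S_q=\gamma B\Big(\frac{4\sqrt{\nS}\,\kappa\epsilon_p}D+\nS S_p\Big)+\Big(\frac{4\kappa\epsilon_r}D+S_r\Big),
\]
and a termwise comparison with (\ref{eq:mu}) gives $\mu_*\ge\mu$. \qed

\section{Proof of Theorem \ref{thm:gap}}
Let $g=\nabla F(\pi)$ and $c(s,a)=\max_{a'}g(s,a')-g(s,a)\ge0$. Then $\ip g{y-\pi}=\ip c{\pi-y}$ for all $y\in\Pi$. Each block of $c$ has a zero entry, on which the best $y$ puts all its free mass. Hence
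\[
G(\pi)=\ip c\pi,\qquad G_\Delta(\pi)=\ip c\pi-\Delta\|c\|_1 .
\]
Also $\|g\|\le\|c\|\le\|c\|_1$, since $-g$ is the projection of $c$ onto $\Lz$. Both claims therefore follow from
\begin{equation}\label{eq:key}
\ip c\pi\ge2\Delta\|c\|_1 .
\end{equation}

To prove (\ref{eq:key}), fix $s$. Call an action \emph{light} if its probability is below $2\Delta$, and \emph{heavy} if it is at least $1/(2\nA)$. No action is both, and the heavy actions have total probability at least $1/2$. If $a$ is light and $a'$ is heavy, then (\ref{eq:q}) and (\ref{eq:Delta}) give
\[
Q(s,a)-Q(s,a')\ge\lambda\log\frac1{4\nA\Delta}-(1+\gamma B)\ge\frac{2\epsilon_q}D .
\]
Since $d_\pi(s)\ge D$ and $\|b\|\le\epsilon_q$, Eq.~(\ref{eq:grad}) yields $g(s,a)\ge g(s,a')$, that is, $c(s,a)\le c(s,a')$.

Let $\theta\ge0$ be the least value of $c(s,\cdot)$ on heavy actions. Then $c(s,\cdot)\le\theta$ on light actions, which are the only ones with $\pi(a|s)-2\Delta<0$. Dropping the actions that are neither light nor heavy, we get
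\[
\sum_a[\pi(a|s)-2\Delta]\,c(s,a)\ge\theta\sum_{a\text{ light or heavy}}[\pi(a|s)-2\Delta]\ge\theta\Big(\frac12-2\nA\Delta\Big)\ge0 .
\]
Summing over $s$ proves (\ref{eq:key}). \qed

\section{Proof of Theorem \ref{thm:smooth}}
For $\pi\in\Pi_{\Delta/2}$, the entries of $Q$ lie in $[0,W]$ with $W=1+\gamma B+\lambda\log(2/\Delta)$. As $h_s$ sums to zero, $|\ip{Q_s}{h_s}|\le\frac W2\|h_s\|_1\le\frac W2\sqrt{\nA}\,\|h\|$. By (\ref{eq:R}) and (\ref{eq:chi}), the right side of (\ref{eq:rem}) has absolute value at most
\[
\frac12\Big[\kappa\sqrt{\nA}\,(W+2\epsilon_q)+\frac{4\lambda}\Delta+S_q\Big]\|h\|^2 .
\]
By (\ref{eq:Delta}), $W+2\epsilon_q\le\lambda\log\frac1{4\nA\Delta}+\lambda\log\frac2\Delta\le2\lambda\log\frac1\Delta$. This proves (\ref{eq:taylor}).

For the second claim, write $\Rem_\pi(z)=F(z)-F(\pi)-\ip{\nabla F(\pi)}{z-\pi}$ and $t=\|x-\pi\|$. For a unit vector $u\in\Lz$, the points $z_\pm=(x+\pi\pm tu)/2$ are within $t\le\Delta/2$ of $\pi$, so they lie in $\Pi$. They satisfy $\|z_\pm-\pi\|^2+\|z_\pm-x\|^2=t^2$. Applying (\ref{eq:taylor}) at $\pi$ and at $x$ gives
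\[
t\,\ip{\nabla F(x)-\nabla F(\pi)}u=(\Rem_\pi-\Rem_x)(z_+)-(\Rem_\pi-\Rem_x)(z_-)\le\ell t^2 .
\]
Maximizing over $u$ finishes the proof. \qed

\section{Proof of Proposition \ref{prop:est}}
We use Hoeffding's inequality for vectors \citep[Theorem 3.5]{pinelis1994}: if $Y_1,\dots,Y_N$ are independent mean-zero vectors in a Euclidean space with $\|Y_i\|\le C$, then $\mathbb P(\|\frac1N\sum_iY_i\|\ge t)\le2\exp[-Nt^2/(2C^2)]$ for all $t>0$.

Let $g=\nabla F(\pi)$ and $X_i=\frac n{2\delta}[F(\pi+\delta u_i)-F(\pi-\delta u_i)]u_i$. On the ball of radius $\delta$ around $\pi$ in $\pi+\Lz$, Theorem \ref{thm:smooth} gives $\|\nabla F-g\|\le\ell\delta$. Hence $\|X_i\|\le n(\|g\|+\ell\delta)$. By symmetry, $\mathbb EX_i=\frac n\delta\mathbb E[F(\pi+\delta u_i)u_i]$, which by the divergence theorem is the average of $\nabla F$ over that ball. Hence $\|\mathbb EX_i-g\|\le\ell\delta$.

Hoeffding's inequality with $Y_i=X_i-\mathbb EX_i$ and $C=2n(\|g\|+\ell\delta)$ gives $\|\frac1N\sum_iY_i\|\le\tau(\|g\|+\ell\delta)$ with the stated probability. Finally, $\|\hat g(\pi)-\frac1N\sum_iX_i\|\le n\epsilon_V/\delta$. Adding the last three bounds proves the claim. \qed

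\section{Proof of Theorem \ref{thm:main}}\label{app:main}
All iterates lie in $\Pi_\Delta$ by convexity. Write $G_t=G(\pi_t)$ and $e_t=\sqrt{2\nS}\,\|\hat g_t-\nabla F(\pi_t)\|$.

Apply Proposition \ref{prop:est} at each iteration, conditionally on the past, with $\tau=\Delta/(12\sqrt{2\nS})\le\frac12$. By the choice of $N$, each application fails with probability at most $\eta/(3T)$. The $2NT$ evaluations add a failure probability of at most $2\eta/3$. So with probability at least $1-\eta$, using $\|\nabla F(\pi_t)\|\le G_t/(2\Delta)$ and (\ref{eq:hyper}),
\begin{equation}\label{eq:et}
e_t\le\frac{G_t}{24}+\frac{D\epsilon}{16}+\frac{D\epsilon}{48}\le\frac18\max\{G_t,D\epsilon\}\qquad\text{for all }t<T .
\end{equation}
We work on this event. Since $\Pi$ has diameter $\sqrt{2\nS}$, Theorems \ref{thm:gap} and \ref{thm:smooth} give
\begin{gather}
\hat G_t\ge G_\Delta(\pi_t)-e_t\ge G_t/2-e_t,\label{eq:Ghat}\\
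F(\pi_{t+1})-F(\pi_t)\ge\beta(\hat G_t-e_t)-\nS\ell\beta^2\ge\beta\big(\hat G_t-e_t-D\epsilon/6\big).\label{eq:ascent}
\end{gather}

Suppose that $G_{\widetilde T}>D\epsilon$. Then $\hat G_{\widetilde T}>3D\epsilon/8$ by (\ref{eq:et}) and (\ref{eq:Ghat}). By the output rule, $\hat G_t>3D\epsilon/8$ for every $t$. For each $t$ there are two cases.

(Case I) If $G_t\le D\epsilon$, then $e_t\le D\epsilon/8$, so $\hat G_t-e_t>D\epsilon/4$.

(Case II) If $G_t>D\epsilon$, then $\hat G_t-e_t\ge G_t/2-2e_t\ge G_t/4>D\epsilon/4$.

\noindent Summing (\ref{eq:ascent}) now gives $F(\pi_T)-F(\pi_0)>T\beta D\epsilon/12\ge B$, which contradicts (\ref{eq:F}). Hence $G_{\widetilde T}\le D\epsilon$. If $\mu_*\ge0$, Theorem \ref{thm:dom} gives $F(x)-F(\pi_{\widetilde T})\le\epsilon$ for all $x\in\Pi$. \qed

\section{Adjusting Our Results to the Existing Hyperparameters}\label{app:orig}
This appendix only compares constants, and is not used in the proof above. \citet{chen2025} assume, among other bounds, that $D\epsilon\le24\sqrt{2\nS}\,\ell_\lambda$. In our notation, and ignoring rounding as they do, their choices are
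\begin{gather}
\Delta=\frac{\pi_{\min}}3,\qquad
\pi_{\min}=\frac12\exp\Big[-\frac B\lambda-\frac{2\nA\sqrt{2\nS}}\lambda\big(\epsilon_r+B\sqrt{\nS}\,\epsilon_p\big)\Big],\label{eq:pimin}\\
\beta=\frac{D\epsilon\Delta}{12\nS\ell_\lambda},\qquad
\delta=\frac{D\epsilon\Delta}{48\sqrt{2\nS}\,\ell_\lambda},\qquad
\epsilon_V=\frac{D\epsilon\,\delta}{48\sqrt{2\nS}\,\nS\nA},\qquad
T=\frac{12B}{D\epsilon\beta}.\nonumber
\end{gather}
Dropping nonnegative terms from their definitions of $L_\lambda$, $N$ and $\ell_\lambda$ gives $L_\lambda\ge2\sqrt{\nA}$ and
\begin{gather}
N\ge73728\Big(\frac{L_\lambda}{D\epsilon}\Big)^2\frac{\nS^3\nA^2}{\Delta^2}\log\frac{3\nS\nA T}\eta,\nonumber\\
(1-\gamma)\ell_\lambda\ge6B+5B\sqrt{\nS}\,\epsilon_p+\big(S_r+B\sqrt{\nS}\,S_p\big)/\nA.\label{eq:ellam}
\end{gather}
Their $N$ satisfies (\ref{eq:hyper}) whenever $D\epsilon\le5L_\lambda$. Their bound on $\epsilon$ gives $\beta\le1$ and $\delta\le\Delta/2$. All other conditions of Theorem \ref{thm:main} hold as soon as
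\begin{equation}\label{eq:two}
\Delta\le\Delta_0\qquad\text{and}\qquad\Delta\ell\le2\ell_\lambda .
\end{equation}
To check these, note that $1+\gamma B=B-\lambda\log\nA$, so $\Delta_0=\frac14\exp[-B/\lambda-2\epsilon_q/(D\lambda)]$. Also $\lambda\log\nA\le(1-\gamma)B$, and $\Delta\le1/(4\nA)$ implies $\Delta\log(1/\Delta)\le(\log\nA)/\nA$. Therefore
\begin{equation}\label{eq:ourell}
(1-\gamma)\Delta\ell\le8B+2B\sqrt{\nS}\,\epsilon_p+S_q/(4\nA).
\end{equation}

\noindent\textbf{The Case $\mu\ge0$:} Here $\mu_*\ge0$, so $2\epsilon_q/(D\lambda)\le1/(2\kappa)\le1/(2\sqrt2)<\log\frac32$. Thus $\Delta_0\ge\frac16e^{-B/\lambda}\ge\pi_{\min}/3$. Also $S_q\le\lambda\le2B$, so (\ref{eq:ellam}) and (\ref{eq:ourell}) give $\Delta\ell\le2\ell_\lambda$. Hence (\ref{eq:two}) holds with their constants unchanged.

\medskip
\noindent\textbf{The Case $\mu<0$:} Divide the second term in the exponent of (\ref{eq:pimin}) by $D$, and replace $S_p$ by $\sqrt{\nS}\,S_p$ in $\ell_\lambda$. Both inequalities in (\ref{eq:two}) then hold by termwise comparison.

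The second change arises because Assumption \ref{as:smooth} is entrywise, while the proof of their Theorem 3 applies it to the whole Jacobian of $p_\pi$. Under that stronger reading, Lemma \ref{lem:exp} holds with $S_q=S_r+\gamma B\sqrt{\nS}\,S_p$, and $\ell_\lambda$ needs no change. The first change accounts for a factor $d_\pi(s)$ that is dropped in the proof of their Theorem 2. The following example shows that (\ref{eq:pimin}) cannot be kept as it is.

\medskip
\noindent\textbf{A Counterexample for the Printed $\pi_{\min}$:} Let $\mathcal S=\mathcal A=\{1,2\}$, with both states absorbing. Take $\gamma=\frac12$, $\lambda=1$, $\rho=(1-\alpha,\alpha)$ with $0<\alpha\le\frac12$, and rewards $r_\pi(1,a)=\pi(1|2)$ and $r_\pi(2,a)=0$. The assumptions hold with $\epsilon_p=\epsilon_r=S_p=S_r=1$ and $D=\alpha/2$, the last for all kernels. So $\Delta$ in (\ref{eq:pimin}) does not depend on $\alpha$. With $H$ denoting entropy,
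\[
F(\pi)=2(1-\alpha)\big[\pi(1|2)+H(\pi_1)\big]+2\alpha H(\pi_2).
\]
Choose $\alpha$ with $\alpha[1+\log(1/\Delta)]\le\frac12$. For $\pi\in\Pi_\Delta$, let $z=\pi(2|2)\ge\Delta$. The direction that moves this mass to action $1$ shows that
\[
G(\pi)\ge2z\Big[1-\alpha-\alpha\log\frac{1-z}z\Big]\ge\Delta .
\]
Thus $\Pi_\Delta$ contains no $D\epsilon$-stationary policy when $D\epsilon<\Delta$, and the algorithm cannot output one.

\end{document}
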